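# Submonotonicity, Metric Subregularity and the Exact Growth Rate of Resolvent Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many resolvent evaluations are needed to approach a zero of a mapping on $\mathbb R^n$ that is maximal submonotone with violation $\tau$ and globally metrically subregular with constant $\rho$. The answer is governed by $q=2\tau\rho/\sqrt{1+4\tau}$. For fixed constants with $q>1$, large $n$ and $\varepsilon\le 1/(4q)$, shrinking a known bound on the distance to the zeros by the factor $\varepsilon$ takes $q^n\ln(1/\varepsilon)$ evaluations in the worst case, up to factors polynomial in $n$, with or without randomization. The cost is polynomial in $n$ when $q=1$ and bounded independently of $n$ when $q<1$. The same law, with explicit values of $q$, holds for hypomonotone and for (point-wise) almost $\alpha$-firmly nonexpansive mappings. When the resolvent is supplied as a polynomial-time program and $\tau,\rho$ are fixed rationals, the problem is solvable in polynomial time if $q\le1$ and is NP-hard if $q>1$.

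**Keywords:** submonotone • metric subregularity • proximal point algorithm • oracle complexity • NP-hardness

## 1. Introduction

This paper concerns the cost of solving an inclusion $0\in F(x)$ in $\mathbb R^n$ when the set-valued mapping $F$ is accessed through its resolvent. Iterating the resolvent gives the *proximal point algorithm* (Rockafellar [20]). For maximal monotone $F$, *metric subregularity* makes its convergence linear, at a rate that does not involve $n$ (Leventhal [13]).

Work on nonmonotone mappings has either weakened monotonicity (Combettes and Pennanen [5], Evens et al. [7], Pennanen [19]) or replaced it by metric regularity or strong metric subregularity (Aragón Artacho et al. [2]). Luke and Tam [14] joined these approaches. They introduced *submonotone* mappings, whose failure of monotonicity is measured by a violation $\tau$. They proved local linear convergence under metric subregularity with constant $\rho$, provided that, for unit step, $\tau(1+\rho)^2<1/2$. Similar inequalities appear in the theory of *almost $\alpha$-firmly nonexpansive* mappings (Luke et al. [15]) and in recent work of Alcantara [1]. These results describe particular iterations when regularity dominates the violation. They leave open what the two hypotheses allow for arbitrary constants and arbitrary methods.

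Complexity theory gives partial answers. Without an error bound, approximating fixed points of expansive Lipschitz mappings takes exponentially many evaluations (Attias et al. [3], Hirsch et al. [9]). With an error bound, Natarajan [16] gave a method for the maximum norm whose cost is logarithmic in the accuracy and exponential in the dimension; see the account in Diakonikolas [6]. Closest to our approach is the work of Cabello and Giannopoulos [4], who search for a single point using distances known up to a factor $q$. Their cost is path length, for which they prove an upper bound $(5q)^{n+1}$ and, when $q\ge4$, a lower bound of roughly $(q/4)^{n-1}$. We know of no earlier result that identifies the base of the exponential for the classes studied here.

Our main result, Theorem 2, identifies that base. If both hypotheses hold globally with fixed, known constants, the least number of evaluations needed to reach a small fixed accuracy is
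$$\max\Big\{1,\ \frac{2\tau\rho}{\sqrt{1+4\tau}}\Big\}^{n}$$
up to polynomial factors. The lower bound applies to every randomized method, and a deterministic method attains the upper bound. The reason is that the two hypotheses carry the same information as an estimate of the distance to the zeros that is correct up to the factor $q=2\tau\rho/\sqrt{1+4\tau}$. Theorem 3 shows that the difficulty persists when a program for the resolvent is given: for fixed rational constants, the problem is polynomial for $q\le1$ and NP-hard for $q>1$. Under local hypotheses, our method converges locally linearly with no relation between $\tau$ and $\rho$ (Corollary 1). For comparison, the condition of [14] implies $q<1/4$.

Section 2 fixes the problem classes and the model of computation. Section 3 relates submonotone mappings to distance estimates in both directions. Section 4 contains the algorithm, the lower bounds and the main theorems.

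## 2. Preliminaries

Throughout, $\mathbb E=\mathbb R^n$ carries the Euclidean norm, and $\mathbb B$ denotes a closed unit ball. For $F:\mathbb E\rightrightarrows\mathbb E$, we write $Z:=F^{-1}(0)$ and $d(x):=\operatorname{dist}(x,Z)$.

**Definition 1** (Metric Subregularity). The mapping $F$ is *metrically subregular* on $U\subset\mathbb E$ with constant $\rho>0$ if $Z\ne\emptyset$ and
$$d(u)\le\rho\|v\|\qquad\forall (u,v)\in\operatorname{gph}F\text{ with }u\in U.\tag{1}$$

**Definition 2** (Submonotonicity; Luke and Tam [14]). The mapping $F$ is *submonotone* on $U$ in $W$ with violation $\tau$ if
$$-\tau\|(u+v)-(u'+v')\|^2\le\langle u-u',v-v'\rangle\qquad\forall (u,v),(u',v')\in\operatorname{gph}F\cap(U\times W).\tag{2}$$
It is *maximal submonotone* if no further pair in $U\times W$ can be added to its graph without violating (2). Replacing the left side of (2) by $-\sigma\|u-u'\|^2$ defines (maximal) *hypomonotonicity* with violation $\sigma$.

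When $U$ and $W$ are not mentioned, they equal $\mathbb E$. A mapping $T:\mathbb E\to\mathbb E$ is *almost $\alpha$-firmly nonexpansive* (a$\alpha$-fne) with violation $\nu$ if, for all $x,x'$,
$$\|Tx-Tx'\|^2\le(1+\nu)\|x-x'\|^2-\frac{1-\alpha}{\alpha}\|(x-Tx)-(x'-Tx')\|^2.\tag{3}$$
It is *point-wise* a$\alpha$-fne if (3) is required only for $x'\in\operatorname{Fix}T$. We allow $\alpha\in(0,1]$. For $\alpha=1$, inequality (3) is Lipschitz continuity with constant $\sqrt{1+\nu}$.

**Assumption 1** (Problem Classes). *The mapping $F$ is metrically subregular on $\mathbb E$ with constant $\rho$ and belongs to one of the following classes. Each class comes with a step $\gamma$ and a number $q$.*

| Class | Hypothesis | $\gamma$ | $q$ |
|---|---|---|---|
| (S) | $F$ maximal submonotone, violation $\tau>0$ | $1$ | $2\tau\rho/\sqrt{1+4\tau}$ |
| (H) | $F$ maximal hypomonotone, violation $\sigma>0$ | fixed in $(0,1/\sigma)$ | $2\sigma\rho$ |
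| (A) | $F=\mathrm{Id}-T$, $T$ a$\alpha$-fne, violation $\nu>0$ | $0$ | $\nu\rho/\sqrt{1+\nu/\alpha}$ |
| (P) | $F=\mathrm{Id}-T$, $T$ point-wise a$\alpha$-fne, violation $\nu>0$ | $0$ | $\rho\sqrt{\alpha\nu}$ |

An *evaluation* at $x$ returns the pair $(u,v)\in\operatorname{gph}F$ with $u+\gamma v=x$, and we write $V(x):=v$. In classes (A) and (P), this amounts to computing $Tx$. In classes (S) and (H), it amounts to computing the resolvent $u=(\mathrm{Id}+\gamma F)^{-1}x$, which is well defined by Proposition 2 below. The letter $C$ denotes positive constants that depend only on the parameters of the class.

**Definition 3** (Complexity). A *method* knows the class and its parameters and receives $x^0\in\mathbb E$ and $r>0$ with $d(x^0)\le r$. It makes at most $N$ evaluations, at points chosen measurably from the earlier answers, and then outputs a point $x$. It *succeeds* if $d(x)\le\varepsilon r$. We denote by $N_{\rm det}(n,\varepsilon)$ the least $N$ for which a deterministic method succeeds on every instance. Likewise, $N_{\rm ran}(n,\varepsilon)$ is the least $N$ for which a randomized method succeeds on every instance with probability at least $1/2$.

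We use three results from the literature.

**Proposition 1** (Extension, Covering and Decoding).

a. (Kirszbraun [11]) *A Lipschitz mapping from a subset of $\mathbb E$ into $\mathbb E$ extends to all of $\mathbb E$ with the same constant.*

b. (Rogers [21]) *There is an absolute constant $C_0$ such that, for $n\ge9$ and $\theta\in(0,1)$, the ball $\mathbb B\subset\mathbb R^n$ can be covered by at most $C_0n^{5/2}\theta^{-n}$ balls of radius $\theta$.*

c. (Guruswami et al. [8]) *For fixed $\zeta\in(0,1)$, there are polynomial-time computable injections $\operatorname{Enc}:\{0,1\}^k\to\{-1,1\}^m$ with $m=O(k)$, and a polynomial-time algorithm that, given $b\in\{-1,1\}^m$, lists all $w$ with $\langle b,\operatorname{Enc}(w)\rangle\ge\zeta m$.*

By projection, the centers in (b) may be taken in $\mathbb B$.

## 3. Submonotone Mappings and Distance Estimates

In this section, we show that evaluations produce distance estimates, and that every distance estimate arises from a mapping in the class. Classes (S), (H) and (A) can be treated together. For these, in turn, set
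$$(\lambda,c):=\Big(1+\frac1{2\tau},\frac{\sqrt{1+4\tau}}{2\tau}\Big),\qquad\Big(\frac1{2\sigma},\frac1{2\sigma}\Big),\qquad\Big(\frac1\nu,\frac{\sqrt{1+\nu/\alpha}}{\nu}\Big).$$
In each case, $q=\rho/c$ and $\kappa:=|\lambda-\gamma|/c<1$.

The next statement says that the Yosida regularization of $F$ with parameter $\lambda$ is Lipschitz continuous. Passing to this regularization is a device from [5, 19]. All three classes are semimonotone in the sense of [7].

**Proposition 2** (Characterization). *In classes* (S), (H) *and* (A), *the defining inequality is equivalent to*
$$c\|v-v'\|\le\|(u+\lambda v)-(u'+\lambda v')\|\qquad\forall(u,v),(u',v')\in\operatorname{gph}F.\tag{4}$$
*Every mapping satisfying (4) has a maximal extension. It is maximal if and only if $\mathrm{Id}+\lambda F$ is onto, and then the evaluation at every point exists and is unique.*

**Proof.** With $a=u-u'$ and $b=v-v'$, inequality (4) reads
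$$0\le\|a\|^2+2\lambda\langle a,b\rangle+(\lambda^2-c^2)\|b\|^2.$$
In the three classes, $\lambda^2-c^2$ equals $1$, $0$ and $-1/(\alpha\nu)$. Multiplication by $\tau$, $\sigma$ and $\nu$, respectively, gives the defining inequalities.

Now (4) holds exactly when $\operatorname{gph}F=\{(z-\lambda G(z),G(z)):z\in D\}$ for some $(1/c)$-Lipschitz mapping $G$ on $D=\operatorname{ran}(\mathrm{Id}+\lambda F)$. The claims about maximality follow from Proposition 1(a). If $D=\mathbb E$, the equation $u+\gamma v=x$ becomes $z=x+(\lambda-\gamma)G(z)$. This has a unique solution because $\kappa<1$. □

We call the following procedure a *probe* at $z$. It is a Halpern iteration with constant weight, as used in [6].

**Proposition 3** (Probes). *Let $F$ belong to* (S), (H) *or* (A), *let $z\in\mathbb E$, and let $\eta\in(0,1)$. With*
$$\Lambda(\eta):=\Big\lceil\frac1{1-\kappa}\ln\frac1{\eta(1-\kappa)}\Big\rceil$$
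*evaluations, one obtains $(u,v)\in\operatorname{gph}F$ such that*
$$\rho\|v\|\le(1+\eta)\,q\,d(z).\tag{5}$$
*All evaluated pairs lie within $Cd(z)$ of $(z,0)$. These conclusions use only (4), the existence of evaluations, and $Z\neq\emptyset$.*

**Proof.** Put $H(x):=x+(\lambda-\gamma)V(x)$, which equals $u+\lambda v$ for the pair evaluated at $x$. Starting from $x_0=z$, define
$$e_j:=H(x_j)-z,\qquad x_{j+1}:=x_j-(1-\kappa^2)e_j.$$
For two points $x,x'$, let $a=x-x'$ and $b=(\lambda-\gamma)(V(x)-V(x'))$. By (4), $\|b\|\le\kappa\|a+b\|$. The images of $x$ and $x'$ under one step differ by $\kappa^2a-(1-\kappa^2)b$, and
$$\|\kappa^2a-(1-\kappa^2)b\|^2=\kappa^2\|a\|^2+(1-\kappa^2)\big(\|b\|^2-\kappa^2\|a+b\|^2\big)\le\kappa^2\|a\|^2.$$
The step is therefore a $\kappa$-contraction, so $\|e_{j+1}\|\le\kappa\|e_j\|$.

Applying (4) with $(u',v')=(p,0)$ for $p\in Z$ gives
$$c\|V(x_j)\|\le d(H(x_j))\le d(z)+\|e_j\|.$$
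In particular, $\|e_0\|=\kappa c\|V(z)\|\le\kappa(d(z)+\|e_0\|)$. It follows that
$$\|e_j\|\le\frac{\kappa^{j+1}}{1-\kappa}d(z),\qquad c\|V(x_j)\|\le\Big(1+\frac{\kappa^{j+1}}{1-\kappa}\Big)d(z).$$
Since $\kappa\le e^{-(1-\kappa)}$, the pair evaluated at $j=\Lambda(\eta)-1$ satisfies (5). The pair evaluated at $x_j$ is $(z+e_j-\lambda V(x_j),V(x_j))$, which gives the bound on its position. □

For the converse direction, we need the following notion.

**Definition 4** (Distance Estimates). Let $q\ge1$. A function $g:\mathbb R^m\to[0,\infty)$ is a *$q$-estimate* if it is $1$-Lipschitz, its zero set $Z_g$ is nonempty, and $\operatorname{dist}(y,Z_g)\le q\,g(y)$ for all $y$.

A $q$-estimate thus satisfies $g\le\operatorname{dist}(\cdot,Z_g)\le qg$.

**Proposition 4** (Embedding). *Fix one of the classes* (S), (H), (A) *with $q\ge1$, and let $g$ be a $q$-estimate on $\mathbb R^{n-1}$. There is a mapping $F$ on $\mathbb R\times\mathbb R^{n-1}$ that satisfies Assumption 1 and has the following properties.*

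a. *The evaluation at $(t,y)$ is determined by $t$, $y$ and $g(y)$.*

b. *For all $(t,y)$, we have $d(t,y)\ge\operatorname{dist}(y,Z_g)$, with equality when $t=0$.*

**Proof.** Let $F(t,y):=(g(y)/c,0)$. Then $(\mathrm{Id}+\lambda F)(t,y)=(t+\lambda g(y)/c,y)$. This mapping is onto and preserves $y$, so (4) follows from $|g(y)-g(y')|\le\|y-y'\|$, and $F$ is maximal. Because $Z=\mathbb R\times Z_g$,
$$d(t,y)=\operatorname{dist}(y,Z_g)\le qg(y)=\rho\|F(t,y)\|.$$
Finally, $V(t,y)=(g(y)/c,0)$. □

### 3.1. The Point-wise Class

In class (P), we have $V=F$, and (3) is equivalent to
$$\alpha^{-1}\|F(x)\|^2\le\nu\|x-p\|^2+2\langle x-p,F(x)\rangle\qquad\forall x\in\mathbb E,\ p\in Z.\tag{6}$$
Here $F$ may be discontinuous, so both constructions must be changed. The one-step estimate below is the usual one from [1, 15].

**Proposition 5** (Point-wise Probes and Embedding). *In class* (P), *a pair satisfying (5) can be obtained with $\Lambda(\eta):=\lceil2\alpha/(\nu\eta^2)\rceil$ evaluations. Proposition 4 also holds for this class.*

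**Proof.** Let $h:=\eta/(\alpha(1+\eta))$, $x_0:=z$ and $x_{j+1}:=x_j-hF(x_j)$. Among the indices $j<\Lambda(\eta)$, return the pair $(x_j,F(x_j))$ with the smallest $\|F(x_j)\|$. By (6),
$$d(x_{j+1})^2\le(1+h\nu)d(x_j)^2-\frac{h}{\alpha(1+\eta)}\|F(x_j)\|^2.$$
If (5) fails, then $\|F(x_j)\|^2>(1+\eta)^2\alpha\nu\,d(z)^2$ for all these $j$. Induction then gives $d(x_j)\le d(z)$ and $d(x_{j+1})^2<d(x_j)^2-h\nu\eta\,d(z)^2$. This is impossible because $h\nu\eta\Lambda(\eta)\ge1$.

For the embedding, put $\operatorname{sgn}0:=1$ and
$$F(t,y):=\Big(\operatorname{sgn}(t)\sqrt{\alpha\nu\,(t^2+g(y)^2)},\ 0\Big).$$
Then $Z=\{0\}\times Z_g$, and properties (a) and (b) are clear. For $x=(t,y)$ and $p\in Z$, we have $\langle x-p,F(x)\rangle\ge0$ and $t^2+g(y)^2\le\|x-p\|^2$, so (6) holds. Moreover, $d(x)^2\le q^2(t^2+g(y)^2)=\rho^2\|F(x)\|^2$. □

## 4. The Complexity of Finding Zeros

### 4.1. A Covering Algorithm

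By (1) and (5), a probe at $z$ returns a point together with a bound on its distance to $Z$, and this bound is at most about $qd(z)$. We combine probes with a search over shrinking nets, as in Cabello and Giannopoulos [4].

**Algorithm 1.** Choose $\eta\in(0,1)$, $\theta\in(0,1]$, a finite set $Y\subset\mathbb B$ with $\mathbb B\subset Y+\theta\mathbb B$, and $\omega$ with $(1+\eta)q\theta\le\omega<1$. Put $r_k:=\omega^kr$. Given $x^k$, probe at every point of $x^k+r_kY$. Select a returned pair $(u,v)$ with the smallest $\|v\|$, and set $x^{k+1}:=u$.

**Lemma 1.** *Under Assumption 1, if $d(x^0)\le r$, then $d(x^k)\le r_k$ for all $k$. The following choices are admissible.*

a. *For $q<1$: $Y=\{0\}$, $\eta=(1-q)/2$ and $\omega=(1+q)/2$.*

b. *For $q\le1$: $Y$ consists of the $2n$ signed coordinate vectors scaled to length $1/(2\sqrt n)$, $\eta=1/(8n)$ and $\omega=1-1/(4n)$.*

c. *For $q\ge1$ and $n\ge9$: $|Y|\le10C_0n^{5/2}q^n$, $\eta=1/n$ and $\omega=1-1/n$.*

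**Proof.** If $d(x^k)\le r_k$, then some $z\in x^k+r_kY$ has $d(z)\le\theta r_k$. By (1) and (5), the selected pair satisfies $d(u)\le\rho\|v\|\le(1+\eta)q\theta r_k\le r_{k+1}$.

For (a), take $\theta=1$. For (b), a point of norm $t\le1$ has a coordinate of modulus at least $t/\sqrt n$. Its squared distance to $Y$ is therefore at most $t^2-t/n+1/(4n)\le1-3/(4n)$, and we can take $\theta=1-3/(8n)$. For (c), apply Proposition 1(b) with $\theta=(1-2/n)/q$, noting that $(1-2/n)^{-n}\le10$. □

In classes (S), (H) and (A), choice (a) is an inexact proximal point algorithm with step $\lambda$.

### 4.2. Hard Distance Estimates

To match Lemma 1(c), we must hide the zeros without losing any constant factor in the base $q$. We place them near a thin covering of a sphere and repeat the construction on smaller scales. Let $\mathbb S$ be the unit sphere of $\mathbb R^m$. The next lemma is a standard random covering argument in the manner of Rogers.

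**Lemma 2.** *For $m\ge8$, there is a finite set $\Sigma\subset\mathbb S$ with the following properties.*

a. *Every point of $\mathbb S$ is within $1/m$ of $\Sigma$.*

b. *Distinct points of $\Sigma$ are at least $m^{-2}$ apart.*

c. *If $Q$ is a uniformly random orthogonal matrix, $e\in\mathbb S$ and $\beta\in(0,1]$, then*
$$\Pr[\operatorname{dist}(e,Q\Sigma)\le\beta/m]\le35\,\beta^{m-1}m\ln m.$$

**Proof.** The normalized measure of $\{p\in\mathbb S:\|p-e\|\le s\}$ is
$$\operatorname{cap}(s)=c_m\int_0^st^{m-2}(1-t^2/4)^{(m-3)/2}\,dt,$$
where $c_m$ is a normalizing constant. For $t\le1/m$, the last factor of the integrand lies in $[7/8,1]$.

Put $s_0:=(1-2/m)/m$, and take an $m^{-2}$-net of $\mathbb S$ with at most $(3m^2)^m$ points. Draw
$$\lceil m\ln(3m^2)/\operatorname{cap}(s_0)\rceil\le3m\ln m/\operatorname{cap}(s_0)$$
independent uniform points of $\mathbb S$. By the union bound, there is an outcome in which every net point is within $s_0$ of a drawn point. Let $\Sigma$ be a maximal $m^{-2}$-separated subset of the points drawn in that outcome. Then (b) holds, and (a) holds because $s_0+2m^{-2}=1/m$. The probability in (c) is at most
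$$|\Sigma|\operatorname{cap}(\beta/m)\le3m\ln m\cdot\tfrac87\,\beta^{m-1}(1-2/m)^{-(m-1)},$$
and $(1-2/m)^{-(m-1)}\le10$. □

**Theorem 1** (Searching with Distance Estimates). *Let $m\ge8$, $q>1$ and $0<\varepsilon\le1/(4q)$, and suppose that*
$$\ell:=\Big\lfloor\frac{q^{m-1}}{500\,m\ln m}\Big\rfloor\ge1.$$
*Fix $y^0\in\mathbb S$ and $r:=2/m$. Consider a randomized method that uses at most $N$ values of $g$. Suppose that, for every $q$-estimate $g$ on $\mathbb R^m$ with $\operatorname{dist}(y^0,Z_g)\le r$, it outputs a point within $\varepsilon r$ of $Z_g$ with probability at least $1/2$. Then*
$$N\ge\frac{\ell\,\ln(1/\varepsilon)}{4\ln(20qm^3)}.$$

**Proof.** Since $\ell\ge1$, we have $q\ge1+1/m$. Set
$$\delta:=\frac1{20qm^3},\qquad\beta:=\frac{1+1/(2m)}{q}\le\frac{2m+1}{2m+2},\qquad K:=1+\Big\lfloor\frac{\ln(1/(4q\varepsilon))}{\ln(1/\delta)}\Big\rfloor.$$
Then $K\ge1$ and $4q\le1/\delta$, so
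$$4q\varepsilon\le\delta^{K-1},\qquad2K\ge\frac{\ln(1/\varepsilon)}{\ln(1/\delta)}.\tag{7}$$

*Step 1: a random estimate.* For $e,p\in\mathbb S$ and $t\ge0$,
$$\|te-p\|^2=(t-1)^2+t\|e-p\|^2.\tag{8}$$
Define
$$h(w):=\sqrt{(\|w\|-1)^2+\|w\|/m^2},\qquad f(w):=\max\Big\{\frac{h(w)+2\delta}{q},\ \|w\|-2\Big\}.$$
By (8), $h(w)$ is the distance from $\|w\|e$ to $p$ for fixed $e,p\in\mathbb S$ at distance $1/m$. Hence $h$ and $f$ are $1$-Lipschitz, and $h(w)\le\|w\|+1$. Treating $\|w\|\ge1/4$ and $\|w\|<1/4$ separately shows that $h\ge1/(2m)$. By (8) and Lemma 2(a), $\operatorname{dist}(w,Q\Sigma)\le h(w)$ for every orthogonal $Q$.

Let $Q_1,\dots,Q_K$ be independent uniformly random orthogonal matrices. Put $g_{K+1}(w):=\|w\|$ and
$$g_k(w):=\min\Big\{f(w),\ \min_{p\in Q_k\Sigma}\delta\,g_{k+1}\Big(\frac{w-p}{\delta}\Big)\Big\},\qquad k=K,\dots,1.\tag{9}$$
We claim that each $g_k$ is a $q$-estimate with $g_k(w)\ge\|w\|-2$ and with zero set $Z_k\subset2\mathbb B$. This is clear for $k=K+1$.

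Suppose that the claim holds for $k+1$. Then $g_k$ is $1$-Lipschitz. Because $f>0$, its zero set is $Z_k=Q_k\Sigma+\delta Z_{k+1}\subset2\mathbb B$. The lower bound follows from the definition of $f$ and
$$\delta\,g_{k+1}\big((w-p)/\delta\big)\ge\|w-p\|-2\delta>\|w\|-2.\tag{10}$$
Furthermore, $\operatorname{dist}(w,Z_k)\le h(w)+2\delta\le qf(w)$, and for each $p\in Q_k\Sigma$,
$$\operatorname{dist}(w,Z_k)\le\operatorname{dist}(w,p+\delta Z_{k+1})\le q\delta\,g_{k+1}\big((w-p)/\delta\big).$$
This proves the claim. We take $g:=g_1$, for which $\operatorname{dist}(y^0,Z_g)\le1/m+2\delta\le r$.

*Step 2: what a query reveals.* Let $A_1:=\{0\}$ and $A_{k+1}:=A_k+\delta^{k-1}Q_k\Sigma$, so that $Z_g=A_{K+1}$. Put $f_0:=+\infty$ and, for $1\le k\le K$,
$$f_k(y):=\min_{j\le k}\ \min_{a\in A_j}\ \delta^{j-1}f\big((y-a)/\delta^{j-1}\big).$$
Both $A_k$ and $f_k$ depend only on $Q_1,\dots,Q_{k-1}$. Unrolling (9) gives
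$$g(y)=\min\Big\{f_{k-1}(y),\ \min_{a\in A_k}\delta^{k-1}g_k\big((y-a)/\delta^{k-1}\big)\Big\}.$$
Call $y$ a *$k$-hit* if there are $a\in A_k$ and $p\in Q_k\Sigma$ such that
$$\|w-p\|\le f(w)+2\delta,\qquad\text{where }w:=(y-a)/\delta^{k-1}.\tag{11}$$
If there are no such $a$ and $p$, then (10) shows that $g_k(w)=f(w)$ for every $a\in A_k$. Thus
$$g(y)=f_k(y)\quad\text{whenever $y$ is not a $k$-hit.}\tag{12}$$

*Step 3: hits are rare.* Fix $y$ and $Q_1,\dots,Q_{k-1}$, and suppose that (11) holds. Then $f(w)>\|w\|-2$, so $f(w)=(h(w)+2\delta)/q$. Using $h\ge1/(2m)$, we obtain
$$\|w-p\|\le h(w)/q+4\delta\le(1/q+8m\delta)h(w)\le\beta h(w).$$
This excludes $w=0$. It also gives $\|w\|-1\le\beta(\|w\|+1)$, and hence $\|w\|\le4m+3\le5m$. Squaring the displayed inequality and using (8) yields
$$\big\|\,w/\|w\|-p\,\big\|\le\beta/m.\tag{13}$$

Two distinct points of $A_k$ have expansions that first differ at some level $j\le k-1$. By Lemma 2(b), their distance is at least
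$$\delta^{j-1}(m^{-2}-4\delta)>\frac{\delta^{k-2}}{2m^2}\ge10m\,\delta^{k-1}.$$
Consequently, at most one $a\in A_k$ gives $\|w\|\le5m$, and this $a$ does not depend on $Q_k$. By (13) and Lemma 2(c),
$$\Pr[y\text{ is a $k$-hit}\mid Q_1,\dots,Q_{k-1}]\le35\,\beta^{m-1}m\ln m\le\frac{58\,m\ln m}{q^{m-1}}\le\frac1{8\ell}.\tag{14}$$

*Step 4: success requires a hit at every level.* Suppose that $y$ is within $\varepsilon r$ of a zero $\sum_{j\le K}\delta^{j-1}p_j$, where $p_j\in Q_j\Sigma$. By (7), $\varepsilon r\le\delta^{K-1}/(2qm)$. Given $k\le K$, take $a=\sum_{j<k}\delta^{j-1}p_j$. Then
$$\|w-p_k\|\le2\delta+\frac1{2qm}\le2\delta+f(w),$$
so $y$ is a $k$-hit.

*Step 5: counting queries.* Fix the random seed of the method. Let $y_1,\dots,y_N$ be its queries, and let $y_i$ be its output for all $i>N$. Put $i_0:=1$, and let $i_k$ be the first index $i\ge i_{k-1}$ for which $y_i$ is a $k$-hit, or $\infty$ if there is none.

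We show by induction that $i_k$ depends only on $Q_1,\dots,Q_k$. Consider an auxiliary run in which query $i$ is answered by $f_j$ if $i_{j-1}\le i<i_j$ for some $j<k$, and by $f_k$ if $i\ge i_{k-1}$. By the induction hypothesis, this run depends only on $Q_1,\dots,Q_{k-1}$. By (12), its points agree with those of the true run up to and including index $i_k$. Hence $i_k$ is also the first index $i\ge i_{k-1}$ of a $k$-hit in the auxiliary run, which completes the induction.

Call level $k$ *short* if $i_k$ is finite and $i_k<i_{k-1}+\ell$. Applying (14) to the $\ell$ relevant points of the auxiliary run shows that each level is short with probability at most $1/8$. By Markov's inequality, the probability that at least $K/2$ levels are short is at most $1/4$.

This holds for every seed, whereas the method succeeds with probability at least $1/2$. There is therefore an outcome in which it succeeds and fewer than $K/2$ levels are short. In that outcome, Step 4 gives $i_K\le N+1$, so $N\ge i_K-i_0\ge K\ell/2$. The result follows from (7). □

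### 4.3. Main Results

We can now combine the two bounds.

**Theorem 2** (Exact Growth Rate). *Fix a class in Assumption 1 and its parameters. There are $C$ and $n_0$, depending only on these parameters, such that the following hold for $0<\varepsilon\le1/2$.*

a. *If $q<1$, then $N_{\rm det}(n,\varepsilon)\le C\ln(1/\varepsilon)$ for all $n$.*

b. *If $q=1$, then $N_{\rm det}(n,\varepsilon)\le Cn^4\ln(1/\varepsilon)$ for all $n$.*

c. *If $q>1$, $n\ge n_0$ and $\varepsilon\le1/(4q)$, then*
$$\frac{q^n}{Cn^2}\ln\frac1\varepsilon\ \le\ N_{\rm ran}(n,\varepsilon)\ \le\ N_{\rm det}(n,\varepsilon)\ \le\ Cn^6q^n\ln\frac1\varepsilon.$$

*In particular, for fixed $\varepsilon\le\min\{1/2,1/(4q)\}$ and for $N$ equal to either complexity,*
$$\lim_{n\to\infty}\big(1+N(n,\varepsilon)\big)^{1/n}=\max\{1,q\}.$$

**Proof.** Algorithm 1 succeeds after $\lceil(1-\omega)^{-1}\ln(1/\varepsilon)\rceil$ steps. Each step uses $|Y|\Lambda(\eta)$ evaluations, and $\Lambda(\eta)\le C\eta^{-2}$ in all four classes. The three choices in Lemma 1 give the three upper bounds.

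For the lower bound, let $m=n-1$ and run a method for the class from $x^0=(0,y^0)$ on the mapping of Proposition 4 or 5. Each evaluation can be simulated with one value of $g$. If the output $(t,y)$ is successful, then $\operatorname{dist}(y,Z_g)\le\varepsilon r$. For large $n$, we have $\ell\ge1$, and hence $\ell\ge q^{n-2}/(1000\,n\ln n)$. Theorem 1 now gives the claim. □

**Remark 1.** For the mapping of Proposition 4, forward steps and resolvents of every step size are also determined by one value of $g$. Access to all of them therefore leaves the lower bound unchanged. The classes are invariant under the rescaling $F\mapsto sF(\cdot/s)$ with $s>0$, so the bound also holds for arbitrarily small $r$. Taking $\alpha=1$ in class (A) shows that the growth rate for $L$-Lipschitz fixed point problems, $L>1$, with error bound constant $\rho$ is $\max\{1,\rho(L-1/L)\}$.

**Remark 2** (Unique Zeros). Suppose that $F$ is in class (H) with $Z=\{p\}$ and $\sigma\rho<1$. Choose $\gamma\in(\sigma\rho^2,1/\sigma)$ and put $h:=\gamma-\sigma\rho^2$. For $v=V(x)$, hypomonotonicity and (1) give $\langle x-p,v\rangle\ge h\|v\|^2$ and $\|x-p\|\le(\rho+\gamma)\|v\|$. As in the weak Minty analysis of [7],
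$$\|x-hv-p\|^2\le\big(1-h^2/(\rho+\gamma)^2\big)\|x-p\|^2.$$
Thus, for $1/2<\sigma\rho<1$, the cost is independent of $n$ when the zero is unique, but grows like $(2\sigma\rho)^n$ in general. The gap between strong and ordinary metric subregularity noted in the introduction of [14] is therefore a gap in complexity.

The algorithm needs its hypotheses only near a solution.

**Corollary 1** (Local Convergence for All Constants). *Let $\bar x\in Z$, and let $U$ and $W$ be neighborhoods of $\bar x$ and $0$. Suppose that $F$ is maximal submonotone on $U$ in $W$ with violation $\tau>0$ and metrically subregular on $U$ with constant $\rho$. Fix admissible parameters for Algorithm 1; these exist for all $\tau$ and $\rho$. There is $\bar r>0$ such that, whenever $\|x^0-\bar x\|\le r\le\bar r$, every requested evaluation has a unique solution in $U\times W$. With these solutions, $x^k$ converges R-linearly with rate $\omega$ to a zero of $F$.*

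**Proof.** Admissible parameters are obtained by taking $\theta$ small. By Proposition 2, $\operatorname{gph}F\cap(U\times W)$ extends to the graph of a globally maximal submonotone mapping $\widehat F$. Local maximality implies that the two graphs agree on $U\times W$. Their zero sets therefore agree on $U$, and the distances to these sets agree near $\bar x$. Hence $\widehat F$ satisfies (1) for all pairs in some closed ball $\mathcal N\subset U\times W$ centered at $(\bar x,0)$.

Run the algorithm on $\widehat F$, and measure $d$ with respect to its zeros. If $d(x^j)\le r_j$ for $j\le k$, then Proposition 3 places the pairs of step $j$ within $Cr_j$ of $(x^j,0)$. In particular, $\|x^{j+1}-x^j\|\le Cr_j$. All pairs up to step $k$ thus lie within $(1+C/(1-\omega))r$ of $(\bar x,0)$, and hence in $\mathcal N$ if $\bar r$ is small. The proof of Lemma 1 then gives $d(x^{k+1})\le r_{k+1}$.

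By induction, the whole run takes place in $\mathcal N$, where the graphs agree. The iterates converge with rate $\omega$. Their limit lies in $U$ and in the closed set $\widehat F^{-1}(0)$, so it is a zero of $F$. □

For submonotone mappings with $q<1$, the dependence on $\rho$ and $q$ is also nearly optimal among deterministic methods, provided that $\rho\ge1$ and $n$ is large. The lower bound uses the resisting oracle technique of Nemirovsky and Yudin [17]; compare Park and Ryu [18].

**Proposition 6** (The Range $q\le1$). *In class* (S), *let $q<1$ and $0<\varepsilon\le1/2$. With an absolute constant $C_1$,*
$$\min\Big\{\frac n3-1,\ \frac{\rho}{4(1-q)}\ln\frac1\varepsilon\Big\}\le N_{\rm det}(n,\varepsilon)\le C_1\frac{1+\rho}{1-q}\,\ln\frac{2+\rho}{1-q}\,\ln\frac1\varepsilon.$$
*For $q=1$, we have $N_{\rm det}(n,\varepsilon)\ge n/3-1$.*

**Proof.** For the upper bound, we may assume that $q\ge1/2$. Otherwise, increase $\tau$ until $q=1/2$; this preserves (2) and the evaluations, which is all that Proposition 3 needs. With $L:=\sqrt{1+4\tau}$, we have $\kappa=1/L$ and $c=2L/(L^2-1)$. Hence $1/(1-\kappa)\le1+c\le1+2\rho$, and Lemma 1(a) gives the bound.

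For the lower bounds, let $q\le1$ and consider a method with $N\le n/3-1$ evaluations. Put $\mu:=(1-q)/(q\lambda)$ and $\xi:=1/(1+2\mu)$. Since $\lambda>c$, we have $\mu\le(1-q)/\rho$.

Given orthonormal $e_0,\dots,e_{2N}\in\mathbb R^{n-1}$, let $R$ map $e_j$ to $e_{j+1}$ cyclically and fix their orthogonal complement. Because $R$ has odd order, $\mathrm{Id}+R$ is invertible. Define
$$M:=2(1+\mu)(\mathrm{Id}+R)^{-1}-\mathrm{Id},\qquad\varphi(w):=c^{-1}\sqrt{(1+2\lambda\mu)\|w\|^2+\|Mw\|^2}.$$
Orthogonality of $R$ gives $\langle w,Mw\rangle=\mu\|w\|^2$. Since $\lambda^2=c^2+1$,
$$c^2\big(\varphi(w)^2+\|Mw\|^2\big)=\|w+\lambda Mw\|^2\ge(1+\lambda\mu)^2\|w\|^2=\|w\|^2/q^2.\tag{15}$$
Let $p$ be the unit vector in the direction of $\sum_j\xi^je_j$, and set
$$F(t,y):=\big(\varphi(y-p),\,M(y-p)\big).$$
As $\varphi$ is a norm, the first equality in (15) implies (4). The inequality implies that $Z=\mathbb R\times\{p\}$ and that (1) holds. Moreover, $\mathrm{Id}+\lambda F$ is onto. Thus $F$ is an instance of class (S) with $x^0=0$ and $r=1$.

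The resolvent at $(t,y)$ is $(t-\varphi(y^+-p),y^+)$, where
$$y^+=\frac{y+Ry+(1+2\mu)(p-\xi Rp)}{2+2\mu},\qquad M(y^+-p)=y-y^+.$$
Here $p-\xi Rp$ is a fixed multiple of $e_0$. The answer is determined by $t$, $y$, $y^+$ and $\langle y^+,p\rangle$.

Let $y_0,\dots,y_{N-1}$ be the $y$-components of the queries, and let $y_N$ be that of the output. Once $y_k$ is announced, choose $e_k$ orthogonal to $y_0,\dots,y_k$ and to the earlier $e_j$. At the end, choose the remaining $e_j$ orthogonal to all $y_k$. This is possible because $n-1\ge3N+2$. We have
$$Ry_k=y_k+\sum_{j<k}\langle y_k,e_j\rangle(e_{j+1}-e_j).$$
Hence $y_k^+$ lies in the span of $y_k,e_0,\dots,e_k$, and neither $y_k^+$ nor $\langle y_k^+,p\rangle$ depends on later choices. All answers are therefore consistent with the final $F$.

Since $y_N$ is orthogonal to $e_N,\dots,e_{2N}$,
$$\|y_N-p\|^2\ge\frac{\sum_{j=N}^{2N}\xi^{2j}}{\sum_{j=0}^{2N}\xi^{2j}}\ge\frac{\xi^{2N}}2\ge\frac{e^{-4\mu N}}2.$$
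Success requires $4\mu N\ge\ln(1/(2\varepsilon^2))\ge\ln(1/\varepsilon)$. This is impossible for $q=1$ and gives the stated bound for $q<1$. □

Finally, we let methods inspect a description of $F$. Fix a class with rational parameters and a polynomial $\pi$. An input to the *explicit problem* consists of rational $x^0,r,\varepsilon$ and a program. For rational $x$ and $b\in\mathbb N$, the program computes $V(x)$ to within $2^{-b}$ in time $\pi(s)$, where $s$ is $b$ plus the bit lengths of the program and of $x$. It is promised that $F$ satisfies Assumption 1 and that $d(x^0)\le r$. The task is to find $x$ with $d(x)\le\varepsilon r$.

The hardness proof encodes witnesses by a list-decodable code, an idea of Kumar and Sivakumar [12].

**Theorem 3** (Computational Dichotomy). *Fix one of the classes* (S), (H), (A) *with rational parameters.*

a. *If $q\le1$, then for every $\pi$ the explicit problem is solvable in polynomial time.*

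b. *If $q>1$, then for some $\pi$ the explicit problem is NP-hard, even with $\varepsilon=1/2$. Under the exponential time hypothesis (Impagliazzo and Paturi [10]), there is $\vartheta>0$ such that it cannot be solved in time $2^{\vartheta n}$ times a polynomial in the input length.*

**Proof.** a. Use Lemma 1(b), and carry out each vector operation and each evaluation with error at most $\xi$. By (4), $V$ is Lipschitz with constant $1/(c(1-\kappa))$. The probe iteration is a $\kappa$-contraction and is $1$-Lipschitz in $z$. Each computed probe is therefore within $C\xi$ of the exact one, and $d(x^k)\le r_k$ implies
$$d(x^{k+1})\le\big(1-1/(4n)\big)r_k+C\xi.$$
Take $r_k:=(1-1/(8n))^kr$ and $\xi:=\varepsilon r/(8Cn)$. Then $d(x^{k+1})\le r_{k+1}$ as long as $r_k\ge\varepsilon r$. There are at most $\lceil8n\ln(1/\varepsilon)\rceil$ steps, each with $2n\Lambda(1/(8n))$ evaluations. All points stay within $Cnr$ of $x^0$, so the rounded numbers have polynomial bit length.

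b. Put $\chi:=\min\{1/2,1-q^{-2}\}$, and take the code of Proposition 1(c) with $\zeta=\chi^2/4$. Call the unit vectors $\pm\operatorname{Enc}(w)/\sqrt m$ *code points*. We first show that, for rational $y\ne0$, all code points $p$ with
$$\langle y,p\rangle>\chi\|y\|\tag{16}$$
can be listed, with their messages $w$, in polynomial time.

By also treating $-y$, it suffices to consider $p=\operatorname{Enc}(w)/\sqrt m$. For the analysis, scale $y$ so that $\|y\|^2=m$. Let $y^{(t)}$ have entries $\operatorname{sgn}y_i$ where $|y_i|>t$, and zero elsewhere. Then $y=\int_0^\infty y^{(t)}dt$, and
$$\int_{2/\chi}^\infty\langle y^{(t)},\operatorname{Enc}(w)\rangle\,dt\le\sum_i\big(|y_i|-2/\chi\big)_+\le\frac\chi2\sum_iy_i^2=\frac{\chi m}2.$$
By (16), $\langle y,\operatorname{Enc}(w)\rangle>\chi m$. Hence some $t\le2/\chi$ satisfies $\langle y^{(t)},\operatorname{Enc}(w)\rangle>\zeta m$.

The vector $y^{(t)}$ is the average of the two sign vectors obtained by replacing all its zeros by $1$ or all by $-1$. The decoder lists $w$ on at least one of them. There are at most $m+1$ different vectors $y^{(t)}$, and they are found by sorting the $|y_i|$. This proves the listing claim.

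Now let $\psi$ be a 3-CNF formula in $k$ variables, and let $X$ be the set of code points of its satisfying assignments. Define
$$g(y):=\min\Big\{q^{-1}\sqrt{1+\|y\|^2},\ \operatorname{dist}(y,X)\Big\},$$
with $\operatorname{dist}(y,\emptyset)=\infty$. A unit vector $p$ with $\|y-p\|<q^{-1}\sqrt{1+\|y\|^2}$ satisfies
$$2\langle y,p\rangle>(1-q^{-2})(1+\|y\|^2)\ge2\chi\|y\|.$$
Only code points satisfying (16) can therefore affect $g(y)$. By listing them and testing their messages against $\psi$, we compute $g(y)$ to any precision in polynomial time.

If $\psi$ is satisfiable, then $X=-X\ne\emptyset$, so $\operatorname{dist}(y,X)\le\sqrt{1+\|y\|^2}$. Thus $g$ is a $q$-estimate with $Z_g=X$. Proposition 4 gives a valid input with $n=m+1=O(k)$, $x^0=0$, $r=1$ and $\varepsilon=1/2$.

A solution $(t,y)$ satisfies $\|y-p\|\le1/2$ for some $p\in X$. Then $2\langle y,p\rangle\ge3/4+\|y\|^2>\|y\|$, so (16) holds, and one more listing recovers a satisfying assignment. To decide satisfiability, run the solver up to its time bound, decode any output, and test the resulting assignments. This proves NP-hardness. The last assertion follows because $n=O(k)$. □

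## 5. Concluding Remarks

For the classes of Assumption 1, one number $q$ describes the balance between violation and regularity, and it has the same meaning in each class: it is the factor by which evaluations can misjudge the distance to the zeros. It also measures what is lost by assuming almost firm nonexpansiveness only at fixed points. For small violation $\nu$, the value of $q$ is of order $\nu\rho$ in class (A) and of order $\sqrt\nu\,\rho$ in class (P).

Several questions remain. We have not determined the polynomial factor in Theorem 2(c), nor treated hypotheses relative to a subset $D$ as in [14]. Our hard mappings are not subdifferentials, and in classes (S), (H) and (A) their zeros are not isolated. Remark 2 shows that uniqueness changes the answer, but we do not know the exact growth rate in that case. Finally, Theorem 3 gives conditional exponential time without identifying its base. It would be interesting to know whether the base $q$ is also optimal for explicitly given mappings.
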